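# A period-two criterion for Newton's method on mildly nonlinear systems with S-shaped terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested iterations were introduced for mildly nonlinear systems $V(\eta)+T\eta=b$ because the classical Newton method may fail on them. This paper determines when it does, for a nonsingular M-matrix $T$ and a diagonal term $V$ whose components have bounded, non-negative slopes with a single peak. In any dimension $N$, Newton's method converges for every $b$ and every initial guess if and only if there is no $b$ for which it has a cycle of period two. If the slopes vanish at $-\infty$ and $T$ is irreducible and proportional to a time step, a formula for the critical step follows. Convergence is global above this step and fails on an open set of data below it. For the piecewise linear model of a confined–unconfined aquifer, the criterion is decided by at most $N$ linear solves. The single peak cannot be dispensed with: for $N=2$ and three peaks, the shortest cycle over all $b$ can be arbitrarily long.

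*Keywords:* Mildly nonlinear systems; Newton's method; Global convergence; Periodic orbits; M-matrices; Confined–unconfined aquifers

## 1. Introduction

Consider the system

$$F(\eta):=V(\eta)+T\eta=b,\qquad \eta,b\in\mathbb R^N, \tag{1}$$

with the following data. Inequalities between vectors or matrices are meant entrywise.

- $V(\eta)=(V_i(\eta_i))_{i=1}^N$, where $V_i$ is an indefinite integral of a slope $a_i$. Three assumptions on the slopes will be used.

  **A1:** $a_i$ is non-negative and of bounded variation on $\mathbb R$. Its value at each point is the smaller of its two one-sided limits, a normalization that does not affect $V_i$.

  **A2** (single peak): for some $c_i\in[-\infty,+\infty]$, $a_i$ is non-decreasing on $(-\infty,c_i)$ and non-increasing on $(c_i,+\infty)$.

  **A3:** $a_i(z)\to0$ as $z\to-\infty$.

- $T\in\mathbb R^{N\times N}$ is of one of two types.

  **T1:** $T$ is a nonsingular M-matrix, not necessarily symmetric.

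  **T2:** $T$ is symmetric and irreducible, its null space is spanned by a vector $v>0$, and $T+D$ is a nonsingular M-matrix for every nonzero diagonal $D\ge0$.

With $J(\eta)=T+\operatorname{diag}(a_i(\eta_i))$, Newton's method reads

$$J(\eta^k)(\eta^{k+1}-\eta^k)=b-F(\eta^k),\qquad k=0,1,\dots \tag{2}$$

For $T$ of type **T1**, the method is called *globally convergent* if (2) converges to the solution of (1) for every $b$ and every $\eta^0$. A *cycle* is a non-constant periodic sequence satisfying (2).

For example, $V_i(z)=\max(0,z)$ is convex and presents no difficulty [2]. The saturating function $V_i(z)=\max[0,\min(1,z)]$ of a confined–unconfined aquifer [3] is S-shaped, and so are the usual retention curves in Richards' equation [4]. For such functions (2) may cycle. Casulli and Zanolli [1] therefore split the slope by its Jordan decomposition and linearize the two parts in nested loops. Their slopes have bounded variation, are integrable at $-\infty$, and are non-decreasing on a left half-line and non-increasing on a right half-line. The examples just mentioned, and the test problem of [1], also satisfy **A2**. This raises the question studied here: *for exactly which pairs $(V,T)$ can the nesting be omitted?*

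The classical sufficient condition is Baluev's theorem on convex systems [5,6]; see also [7]. For piecewise linear systems, further sufficient conditions and examples of cycles are given in [8–10]. Work on Richards' equation has concentrated on local convergence and on more robust linearizations [11–13]. Exact criteria are known for one unknown. A continuous self-map of a compact interval has only convergent orbits if it has no cycle of period two [14]. Kahan [15] applied this principle to Newton's method, and Thorlund-Petersen [16] characterized the increasing scalar functions for which the method converges for all data. The principle also holds for order-reversing maps and underlies small-gain arguments for monotone systems [17]. It is false for general maps in two or more dimensions, however, and the Newton map of (1) is not order-reversing in general. No exact criterion for S-shaped systems with a given matrix seems to be known.

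In this paper the period-two principle is proved for (1) under **A1**, **A2** and **T1**, with the right-hand side allowed to vary. Call $(x,y)$ a *critical pair* if

$$x\le y,\qquad x\ne y,\qquad F(y)-F(x)\ge[J(x)+J(y)](y-x). \tag{3}$$

Any non-convergent Newton sequence is shown to produce a critical pair, and any critical pair can be enlarged to a cycle of period two for a suitable $b$.

Section 2 collects properties of the scalar functions $V_i$, and Section 3 contains the two main lemmas. The criterion and the critical time step are derived in Section 4. Section 5 deals with matrices of type **T2** and with slopes having several peaks. Section 6 makes the criterion explicit for aquifers.

## 2. System analysis

The index $i$ is omitted from scalar statements. The tangent at $x$, evaluated at $z$, is denoted by

$$t(x;z)=V(x)+a(x)(z-x).$$

For $x\le y$ set

$$G(x,y)=t(y;x)-t(x;y)=\int_x^y[a(z)-a(x)-a(y)]\,dz. \tag{4}$$

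The same symbols are applied componentwise to vectors. Thus (2) becomes

$$T\eta^{k+1}+t(\eta^k;\eta^{k+1})=b, \tag{5}$$

and the last inequality in (3) becomes

$$T(y-x)\le G(x,y). \tag{6}$$

It is clear from (4) that

$$G(x,y)\le-\min\{a(x),a(y)\}\,(y-x)\quad\text{if $a$ is monotone on }[x,y]. \tag{7}$$

For two points $x,y$ of an interval $[m,M]$, in either order, the following quantity will also be needed:

$$g=t(y;m)-t(x;M)=V(y)-V(x)-a(y)(y-m)-a(x)(M-x). \tag{8}$$

**Lemma 1.** *Assume **A1**.*

(a) *If $y\le x$, then $g\le0$. If $x\le y$, then*
$$g=G(x,y)-a(y)(x-m)-a(x)(M-y)\le G(x,y).$$

(b) *For every $\varepsilon>0$ there is $C\ge0$ such that $G(x,y)\le\varepsilon(y-x)+C$ for all $x\le y$.*

**Proof.** Part (a) is read off from (8). For (b), choose $R$ so that the oscillation of $a$ is at most $\varepsilon$ on each of $(-\infty,-R]$ and $[R,\infty)$. The integrand in (4) is then at most $\varepsilon$ wherever $|z|\ge R$, and one can take $C=2R\sup a$. □

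Under **A1** and **A2**, a finite peak $c$ can be attached to a side on which the one-sided limit equals $a(c)$. Hence $\mathbb R$ is the disjoint union of a left interval $I^-$, where $a$ is non-decreasing, and a right interval $I^+$, where it is non-increasing. One of them may be empty.

**Lemma 2.** *Assume **A1** and **A2**.*

(a) *If $x'\le x\le z$ and $x\in I^-$, then $t(x';z)\le t(x;z)$. If $z\le y\le y'$ and $y\in I^+$, then $t(y';z)\ge t(y;z)$.*

(b) *If $G(x,y)>0$, then $x\in I^-$ and $y\in I^+$.*

(c) *If $0<\int_{\mathbb R}a<\infty$, then $G$ takes a positive value.*

**Proof.** One has
$$t(x;z)-t(x';z)=\int_{x'}^x[a(s)-a(x')]\,ds+[a(x)-a(x')](z-x)\ge0,$$
and the second inequality of (a) is symmetric. Part (b) follows from (7). In (c) the tails of $a$ are monotone and integrable, so $Ra(\pm R)\to0$ and $G(-R,R)\to\int_{\mathbb R}a$ as $R\to\infty$. □

The next lemma bounds $g$ by a value of $G$ on an interval of the *full* length $M-m$. This is the property that can fail when there are several peaks.

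**Lemma 3.** *Assume **A1** and **A2**. Let $x,y\in[m,M]$ and $w=M-m$. Then there is $x'\in\mathbb R$ such that $g\le G(x',x'+w)$.*

**Proof.** Subtracting a constant $a_0$ from $a$ adds $a_0w$ to both sides, so it may be assumed that $\inf a=0$. By **A2**, $a$ then tends to zero at one end of the real line, and $G(x',x'+w)\to0$ as $x'$ tends to that end.

If $x\in I^-$ and $y\in I^+$, Lemma 2(a) gives $g\le t(M;m)-t(m;M)=G(m,M)$, and one takes $x'=m$.

In all other cases,
$$g\le-\mu w,\qquad \mu=\min\{a(x),a(y)\}.$$
Indeed, if $y\le x$, then $a\ge\mu$ on $[y,x]$ by **A2**, and the bound follows from (8). If $x<y$, both points lie in the same interval $I^\pm$, and the bound follows from (7) and Lemma 1(a).

When $\mu w>0$, any $x'$ sufficiently far toward the end chosen above will do. When $w=0$, both sides of the asserted inequality vanish. When $\mu=0$, the slope vanishes at a point, hence on a half-line, and $G=0$ on that half-line. □

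The following facts about a matrix of type **T1** are standard [18]. For diagonal $D\ge0$, the matrix $T+D$ is again of type **T1** and has a non-negative inverse. The same holds for $T-\varepsilon I$ if $\varepsilon>0$ is small. If $T$ is irreducible, then $T^{-1}>0$. In particular, under **A1** and **T1** the iteration (2) is always defined. Moreover, (1) has at most one solution, because $F(y)-F(x)=(T+D)(y-x)$ for some diagonal $D\ge0$.

## 3. Newton iterations

The iterates need not be monotone, so their upper and lower limits are compared instead. This device is familiar from the convergence theory of monotone schemes [19].

**Lemma 4.** *Assume **A1** and **T1**. There is a constant $K$, depending only on $V$ and $T$, such that every Newton sequence satisfies*

$$\|\eta^k-\eta^0\|_\infty\le K\bigl(1+\|F(\eta^0)-b\|_\infty\bigr). \tag{9}$$

*Let $m=\liminf\eta^k$ and $M=\limsup\eta^k$, componentwise. For each $i$ there are limit points $x_i,y_i$ of $\{\eta_i^k\}$ such that*

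$$[T(M-m)]_i\le t_i(y_i;m_i)-t_i(x_i;M_i). \tag{10}$$

**Proof.** Let $m^n$ and $M^n$ be the componentwise minimum and maximum of $\eta^0,\dots,\eta^n$, and put $r=F(\eta^0)-b$. Fix $i$ and choose $k\le n$ with $\eta^k_i=M^n_i$. The off-diagonal entries of $T$ are non-positive, so $(TM^n)_i\le(T\eta^k)_i$. Consequently,
$$(TM^n)_i\le b_i+|r_i|-t_i(x;M_i^n)$$
for some $x\in[m_i^n,M_i^n]$. Here $x=\eta_i^{k-1}$ by (5) if $k\ge1$, and $x=\eta_i^0$ if $k=0$. In the same way,
$$(Tm^n)_i\ge b_i-|r_i|-t_i(y;m_i^n)$$
for some $y\in[m_i^n,M_i^n]$. Subtraction and Lemma 1 give
$$(T-\varepsilon I)(M^n-m^n)\le C\mathbf 1+2|r|,$$
where $\mathbf 1$ is the vector of ones. For small $\varepsilon$ the matrix on the left has a non-negative inverse, and (9) follows.

Now fix $i$ and pass to a subsequence along which
$$\eta^{k+1}\to\zeta\ \text{ with }\ \zeta_i=M_i,\qquad \eta_i^k\to x_i,\qquad a_i(\eta_i^k)\to\alpha.$$
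Then $\zeta\le M$ and $x_i\le M_i$. Also $\alpha\ge a_i(x_i)$, since the normalization in **A1** makes $a_i$ lower semicontinuous. Hence (5) yields
$$b_i=(T\zeta)_i+V_i(x_i)+\alpha(M_i-x_i)\ge(TM)_i+t_i(x_i;M_i).$$
A subsequence along which $\eta_i^{k+1}\to m_i$ similarly gives $b_i\le(Tm)_i+t_i(y_i;m_i)$. Together these prove (10). □

**Lemma 5.** *Assume **A1** and **A2**, and let $J(\eta)$ be a nonsingular M-matrix for every $\eta$. If $(x,y)$ is a critical pair, then there are $\bar x\le x$ and $\bar y\ge y$ which form a cycle of period two for some $b$.*

**Proof.** Put $w=y-x$. For $u\ge w$, stretch each interval $[x_i,y_i]$ to length $u_i$ while keeping one endpoint $z_i$ fixed, as follows.

- If $y_i\in I_i^+$, set $z_i=x_i$, use the interval $[x_i,x_i+u_i]$, and define
$$\kappa_i(u_i)=t_i(x_i+u_i;x_i)-V_i(x_i).$$
- Otherwise $x_i,y_i\in I_i^-$. Set $z_i=y_i$, use the interval $[y_i-u_i,y_i]$, and define
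$$\kappa_i(u_i)=V_i(y_i)-t_i(y_i-u_i;y_i).$$

Denote the endpoints of the stretched intervals by $x(u)$ and $y(u)$. In both cases,

$$G(x(u),y(u))-Tu=\kappa(u)-J(z)u. \tag{11}$$

By Lemma 2(a), $\kappa_i$ is non-decreasing on $[w_i,\infty)$. Moreover, $\kappa_i(u_i)/u_i$ is the mean of $a_i$ over the interval minus its value at the moving endpoint. This tends to zero as $u_i\to\infty$, because $a_i$ has finite limits at $\pm\infty$.

The map $\Phi(u)=J(z)^{-1}\kappa(u)$ is order-preserving, and $\Phi(w)\ge w$ by (6) and (11). Let $e=J(z)^{-1}\mathbf 1>0$. For large $\lambda$ one has $\lambda e\ge w$ and $\kappa(\lambda e)\le\lambda\mathbf 1$, so that $\Phi(\lambda e)\le\lambda e$. Thus $\Phi$ maps the box $[w,\lambda e]$ into itself. By Tarski's theorem [20], an order-preserving self-map of a complete lattice has a fixed point, with no continuity required. Let $u$ be such a point, and put $\bar x=x(u)$ and $\bar y=y(u)$.

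By (11), $T(\bar y-\bar x)=G(\bar x,\bar y)$. Hence one can define

$$b=T\bar y+t(\bar x;\bar y)=T\bar x+t(\bar y;\bar x). \tag{12}$$

According to (5), Newton's method maps $\bar x$ to $\bar y$ and $\bar y$ to $\bar x$. □

## 4. Convergence

**Theorem 1.** *Assume **A1**, **A2** and **T1**. The following statements are equivalent.*

(i) *Newton's method is globally convergent.*

(ii) *There is no $b$ for which Newton's method has a cycle of period two.*

(iii) *There is no critical pair.*

*Moreover, if a Newton sequence does not converge, then for some right-hand side there is a cycle $\bar x\le\bar y$ of period two with*
$$\bar y-\bar x\ge\limsup\eta^k-\liminf\eta^k.$$

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 5.

Take any Newton sequence, and let $w=M-m$ be as in Lemma 4. Applying Lemma 3 to each component of (10) gives a vector $x'$ with
$$Tw\le G(x',x'+w).$$
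If $w\ne0$, then $(x',x'+w)$ is a critical pair, and Lemma 5 gives the final assertion. Under (iii), therefore, $w=0$ and the sequence converges. Since $J$ is bounded, (2) shows that its limit solves (1). □

**Remark 1.** Let $T\le T'$ both be of type **T1**. By (6), a critical pair for $T'$ is also critical for $T$. Under **A1** and **A2**, global convergence for $(V,T)$ thus implies global convergence for $(V,T')$.

**Remark 2.** The proof of Lemma 4 remains valid if (2) uses any bounded slopes $\alpha_i^k\ge a_i(\eta_i^k)$. Hence (iii) guarantees convergence whichever value between the one-sided limits is used at a jump.

In an implicit time step the matrix has the form $T=\tau T_0$, where $\tau>0$ is the step size. Let $T_0$ be of type **T1**, and define
$$\gamma_i(u)=\sup_{x\in\mathbb R}G_i(x,x+u),\qquad S(w)=\{i:(T_0w)_i>0\}.$$
Under **A1** and **A3** one has $0\le\gamma_i(u)\le\Lambda u$, where $\Lambda=\max_i\sup a_i$. Since $T_0^{-1}\ge0$, the set $S(w)$ is non-empty for every nonzero $w\ge0$. Put

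$$\tau^*=\sup_{w\ge0,\ w\ne0}\ \min_{i\in S(w)}\frac{\gamma_i(w_i)}{(T_0w)_i}. \tag{13}$$

The next result identifies $\tau^*$ as the critical step. It also shows that failure below $\tau^*$ is not confined to exceptional data.

**Theorem 2.** *Assume **A1**–**A3**, and let $T=\tau T_0$ with $T_0$ irreducible and of type **T1**.*

(a) *The number $\tau^*$ is finite. It is positive if and only if some $G_i$ takes a positive value.*

(b) *If $\tau>\tau^*$, Newton's method is globally convergent.*

(c) *If $0<\tau<\tau^*$, there is a non-empty open set of data $(b,\eta^0)$ for which it does not converge.*

**Proof.** (a) If the minimum in (13) equals $\rho>0$ for some $w$, then $\rho T_0w\le\Lambda w$. Hence $\rho\le\Lambda\|T_0^{-1}\|_\infty$. If no $G_i$ takes a positive value, then $\tau^*=0$. If $G_i(x,y)>0$, take for $w$ the multiple of the $i$th column of $T_0^{-1}$ with $w_i=y-x$. Then $S(w)=\{i\}$, and so $\tau^*>0$.

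(b) If $(x,y)$ were critical, the minimum in (13) would be at least $\tau$ for $w=y-x$. Theorem 1 therefore applies.

(c) There are $w$ and numbers $x_i$, $i\in S=S(w)$, such that
$$0<(Tw)_i<G_i(x_i,x_i+w_i),\qquad i\in S.$$
By Lemma 2(b), $x_i\in I_i^-$ and $x_i+w_i\in I_i^+$ for these $i$.

Let $f$ equal $1$ on $S$ and $-\varepsilon$ elsewhere, with $\varepsilon>0$ so small that $T^{-1}f>0$. Replace $w$ by $w+\sigma T^{-1}f$, keeping the set $S$. By Lemma 2(a), this lowers $G_i(x_i,x_i+w_i)$ by at most $\Lambda\sigma(T^{-1}f)_i$. For small $\sigma>0$ one thus has $w>0$ and $\delta>0$, where
$$2\delta_i=\begin{cases}G_i(x_i,x_i+w_i)-(Tw)_i,&i\in S,\\-(Tw)_i,&i\notin S.\end{cases}$$
The components $x_i$ with $i\notin S$ are still free. Set $y=x+w$ and define $b^\circ$ by

$$b_i^\circ=\begin{cases}(Ty)_i+t_i(x_i;y_i)+\delta_i=(Tx)_i+t_i(y_i;x_i)-\delta_i,&i\in S,\\(Ty)_i+V_i(x_i)+\delta_i=(Tx)_i+V_i(x_i)-\delta_i,&i\notin S.\end{cases} \tag{14}$$

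Consider the open set of data
$$|b-b^\circ|<\delta/2,\qquad x-\mathbf 1<\eta^0<x.$$
The vector $F(x)-b^\circ$ does not depend on the free components, and $F$ is globally Lipschitz. By (9) there is an $R$, also independent of them, such that $y$ and all iterates lie within distance $R$ of $x$ in the maximum norm. Using **A3**, fix each free $x_i$ so far to the left that $3Ra_i\le\delta_i/2$ on $(-\infty,x_i+R]$. Then

$$|t_i(\eta_i^k;z)-V_i(x_i)|\le\delta_i/2\qquad\text{for }i\notin S,\ z\in\{x_i,y_i\},\ k\ge0. \tag{15}$$

If $\eta^k\le x$, then (14), (15) and Lemma 2(a) give
$$J(\eta^k)(\eta^{k+1}-y)=b-Ty-t(\eta^k;y)\ge0,$$
so that $\eta^{k+1}\ge y$. If $\eta^k\ge y$, they give
$$J(\eta^k)(\eta^{k+1}-x)=b-Tx-t(\eta^k;x)\le0,$$
so that $\eta^{k+1}\le x$. Since $x<y$, the sequence does not converge. □

It is thus the *large* steps that are safe. This does not conflict with local results, in which a small step keeps the previous time level close to the new solution. Here the initial guess is arbitrary.

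## 5. Singular matrices and several peaks

For $T$ of type **T2**, let $V_i(z)=\int_{-\infty}^za_i$ and $V_i^{\rm Max}=\int_{\mathbb R}a_i$, as in [1]. The admissible right-hand sides are those with

$$0<v^\top b<v^\top V^{\rm Max}. \tag{16}$$

In this case one saturating cell rules out global convergence, whatever the size of $T$.

**Theorem 3.** *Assume **A1**, **A2** and **T2**, with all slopes integrable at $-\infty$. Suppose that some $G_i$ takes a positive value, as happens when $0<V_i^{\rm Max}<\infty$. If some slope is positive everywhere, then Newton's method has a cycle of period two for some $b$ satisfying (16). Otherwise $J(\eta^0)$ is singular for some $\eta^0$.*

**Proof.** If every slope has a zero, one can choose $\eta^0$ with $J(\eta^0)=T$. Suppose instead that $a_j>0$ everywhere, so that every $J(\eta)$ is a nonsingular M-matrix. Number the cells so that $G_1(x_1,y_1)>0$.

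Choose $\lambda$ so that $f=(\lambda,-1,\dots,-1)^\top$ is orthogonal to $v$, and solve $Tz=f$ with $z_1=0$. For small $\sigma>0$, the vector
$$w=\frac{y_1-x_1}{v_1}\,v+\sigma z$$
is positive and satisfies $(Tw)_1\le G_1(x_1,y_1)$. For $i\ne1$ one has $(Tw)_i=-\sigma\le G_i(x_i,x_i+w_i)$ if $x_i$ is sufficiently negative, because **A3** holds. Hence $(x,x+w)$ is critical, and Lemma 5 gives a cycle.

By (12) and $v^\top T=0$, its right-hand side satisfies
$$0<v^\top V(\bar x)\le v^\top b\le v^\top V(\bar y)<v^\top V^{\rm Max}.$$
The outer inequalities are strict because $a_j>0$. □

Theorem 1 does not extend to all slopes admitted in [1], even if period two is replaced by any bounded range of periods.

**Theorem 4.** *Let $N=2$ and $T=\begin{pmatrix}6&-4\\-4&6\end{pmatrix}$. For every $p\ge2$ there are slopes with three peaks, satisfying the assumptions of [1], such that Newton's method has a cycle for some $b$, but has no cycle of period at most $p$ for any $b$.*

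**Proof.** Let $h=(2,1)^\top$ and $d=1/(4p)$. Put $P_j=((j-1)d,jd)$ for $1\le j<p$, and $P_p=((p-1)d,\infty)$. With a large parameter $L\ge2$, define for $z\ge-5$
$$a_i(z)=\begin{cases}3,&|z|<h_i,\\0,&h_i\le|z|\le h_i+0.1,\\2^jL,&|z|-h_i-0.1\in P_j,\end{cases}$$
with the remaining values given by the normalization in **A1**. For $z<-5$ set
$$a_i(z)=\max\{0,\ 2^pL-0.01\log(|z|/5)\}.$$
These slopes satisfy the assumptions of [1]. The two intervals where $h_i\le|z|\le h_i+0.1$ will be called the lower and the upper *gap*. Additive constants can be absorbed in $b$, so let $V_i(0)=0$. Then $V_i$ is odd on $[-5,5]$.

For $s\in P_j$, direct integration gives

$$t_i(h_i+0.1+s;\ h_i+0.1+s')=3h_i+2^jL(s'-\sigma_j),\qquad\sigma_j=(j-2+2^{1-j})d. \tag{17}$$

Note that $\sigma_1=0$, and that $\sigma_j$ lies in the open interval $P_{j-1}$ for $j\ge2$.

*Existence of a cycle.* Let $b=0$, and write the iterates as $h+0.1\cdot\mathbf 1+s$. If both components lie in their lower gaps, the next iterate is $3T^{-1}h=(2.4,2.1)^\top$, for which $s\in P_p^2$. If $s\in P_j^2$, then by (17) the next vector $s'$ solves
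$$(T+2^jLI)s'=2^jL\sigma_j\mathbf 1-(14.2,\ 1.2)^\top.$$
For large $L$ this gives $s'\in P_{j-1}^2$ if $j\ge2$, and $s'\in(-0.1,0)^2$ if $j=1$. Both components therefore reach their upper gaps together, and the following iterate is $-(2.4,2.1)^\top$. By symmetry there is a cycle of period $2p+2$.

*A bound on $G_i$.* If $x$ lies in the lower gap and $y$ in the upper gap, then $G_i(x,y)=6h_i$. For all other $x<y$,

$$G_i(x,y)\le(y-x)/50. \tag{18}$$

To see this, suppose first that $x\ge-5$. Then $a_i\le\max\{a_i(x),a_i(y)\}$ on $[x,y]$, so $G_i\le0$. The same holds if $y\ge5$. In the remaining case, $a_i(z)-a_i(x)\le0.01\log(|x|/|z|)$ on $[x,y]$, and the mean of this logarithm over $[x,y]$ is at most $2$.

*Every cycle is long.* Take a cycle for any $b$, and apply Lemma 4 with $w=M-m\ne0$. The numbers $x_i,y_i$ in (10) are now values taken along the cycle. Call $i$ *active* if $x_i$ is in the lower gap and $y_i$ in the upper gap. In that case $w_i\ge2h_i$. By Lemma 1(a) and (18), $(Tw)_i\le6h_i$ for active $i$, and $(Tw)_i\le w_i/50$ otherwise.

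The matrix $(T-I/50)^{-1}$ is non-negative, with diagonal entries below $1/3$. If no index were active, this would give $w=0$. If only $i$ were active, it would give $w_i<2h_i$. Hence both are active, and
$$w\le6T^{-1}h=(4.8,\ 4.2)^\top,\qquad 4w_2\ge6w_1-12\ge12.$$
It follows that the cycle lies in $[-5,5]^2$ and that $|\eta_2^k|\ge1.5$ for some $k$. At this step $|\eta_2^k|-1.1\in P_p$.

The quantity $t_2(\eta_2^k;\eta_2^{k+1})=b_2-(T\eta^{k+1})_2$ equals $3$ at some step, and varies along the cycle by at most $4w_1+6w_2<45$. It is therefore bounded independently of $b$ and $L$. If $L$ is large enough, depending only on $p$, then (17) and its mirror image force $|\eta_2^k|-1.1$ to pass successively through $P_p,P_{p-1},\dots,P_1$. The cycle also visits both gaps, so its period exceeds $p$. □

## 6. Confined–unconfined aquifers

Let cell $i$ have a flat bottom at height $z_i$, thickness $H_i>0$ and storage capacity $C_i>0$, so that

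$$V_i(z)=C_i\max\left[0,\min\left(1,\frac{z-z_i}{H_i}\right)\right]. \tag{19}$$

Assumptions **A1**–**A3** hold. On a connected grid with the head prescribed on part of the boundary, a semi-implicit finite volume step of the kind used in [1] gives a matrix of type **T1**. For a set of cells $S$, let $C_S$ be the vector equal to $C_i$ on $S$ and to zero elsewhere.

**Theorem 5.** *Let $V$ be given by (19) and let $T$ be of type **T1**. Newton's method is globally convergent if and only if there is no non-empty set $S$ such that*

$$(T^{-1}C_S)_i\ge H_i\qquad\text{for all }i\in S. \tag{20}$$

**Proof.** If $[x_i,y_i]\supseteq[z_i,z_i+H_i]$, then $G_i(x_i,y_i)=C_i$. Otherwise $G_i(x_i,y_i)\le0$ by (7). Given a critical pair, let $S$ consist of the cells of the first kind. Then (6) gives $y-x\le T^{-1}C_S$, so $S$ is non-empty and satisfies (20).

Conversely, given (20), put $w=T^{-1}C_S$. Take $x_i=z_i$ on $S$ and $x_i=z_i-w_i$ elsewhere. Then $G(x,x+w)=C_S=Tw$, and the pair is critical. Theorem 1 completes the proof. □

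In physical terms, (20) says that injecting into each cell of $S$ its own capacity, with storage switched off, raises the head in every one of these cells by at least its thickness.

The $2^N$ sets need not be examined separately. Algorithm 1 uses the deletion procedure familiar from the computation of graph cores [21].

**Algorithm 1**

1. Set $S=\{1,\dots,N\}$.
2. Solve $Tw=C_S$ and delete from $S$ every $i$ with $w_i<H_i$.
3. If $S$ is empty, report global convergence. If nothing was deleted, report a cycle of period two for some $b$. Otherwise return to step 2.

Since $T^{-1}\ge0$, a set satisfying (20) remains contained in $S$ throughout. The answer is therefore correct, and it is obtained after at most $N$ solves with the same matrix.

**Remark 3.** If the solution is known to lie above the bottom of cell $i$, the slope $C_i/H_i$ can be continued downward without changing the solution. The same applies upward if the solution is known to lie below the ceiling. The modified slope is monotone, so $G_i\le0$. For convergence on the modified system it then suffices to exclude (20) among the remaining cells.

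For $T=\tau T_0$, Theorem 5 gives the critical step
$$\tau^*=\max_{S\ne\emptyset}\ \min_{i\in S}\frac{(T_0^{-1}C_S)_i}{H_i}.$$
As an example, let $C_i=H_i=1$ and $T_0=\operatorname{tridiag}(-1,2,-1)$. Then

$$\tau^*\le\frac{(N+2)^2}{16},\quad\text{with equality if $4$ divides $N+2$}. \tag{21}$$

To prove this, let $l$ and $r$ be the smallest and largest elements of $S$. Put $s=r-l+1$, $\theta=(l+r)/(2N+2)$ and $u=T_0^{-1}C_{\{l,\dots,r\}}\ge T_0^{-1}C_S$. From $(T_0^{-1})_{ij}=i(N+1-j)/(N+1)$ for $i\le j$, one finds
$$u_l=ls(1-\theta),\qquad u_r=(N+1-r)s\theta.$$
Consequently,
$$\min(u_l,u_r)\le\sqrt{u_lu_r}\le\frac{s(N+2-s)}4\le\frac{(N+2)^2}{16}.$$
Equality holds for $S=\{l,\dots,r\}$ with $l=(N+2)/4$ and $r=N+1-l$, since the concave sequence $u$ takes its minimum over $S$ at the ends. This proves (21). By comparison, the contraction condition $\|T^{-1}\|_2<1$ requires $\tau$ to exceed approximately $N^2/\pi^2$.

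Finally, one may ask whether a simple local safeguard could replace nesting when the criterion fails. A natural candidate, proposed for transport equations in [22], resets a component to the inflection point $c_i$ whenever a Newton step carries it strictly across $c_i$. This rule can also cycle on (1). Take
$$T=\begin{pmatrix}1&-1&0\\-1&13/6&-1\\0&-1&1\end{pmatrix},\qquad b=0,\qquad V(0)=0.$$
Let $a_1,a_2,a_3$ be the indicator functions of $(-9,-5)$, $(-1,1)$ and $(5,9)$, with $c=(-7,0,7)$. The solution is $0$. From $(-\tfrac{13}4,-\tfrac32,-\tfrac32)$, Newton's step gives $(6,6,6)$, which is reset to $(6,0,6)$. Substitution in (5) confirms the cycle
$$\left(-\tfrac{13}4,-\tfrac32,-\tfrac32\right)\to(6,0,6)\to\left(\tfrac32,\tfrac32,\tfrac{13}4\right)\to(-6,0,-6)\to\left(-\tfrac{13}4,-\tfrac32,-\tfrac32\right).$$

## 7. Conclusions

For a nonsingular M-matrix and bounded, non-negative slopes with a single peak, Newton's method converges for all data exactly when no right-hand side admits a cycle of period two. For these systems the criterion settles when the nested iterations of [1] can be replaced by the classical method without losing guaranteed convergence. Under the assumptions of Theorem 2 it yields a critical time step, and for the aquifer model (19) it reduces to a finite test. In the singular setting of Theorem 3, one saturating cell already excludes global convergence. With three peaks, no test based on cycles of bounded period is valid.

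The equivalence concerns all right-hand sides together, and no claim is made that a failure and a cycle of period two occur for the same $b$. Slopes with exactly two peaks are not settled here.
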